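# Nearly Minimax Function Learning with Logarithmic Retrieval Time in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a function on $\Re^k$ with bounded $m$-th derivatives from $n$ labeled inputs in arbitrary position. The labels may be exact or may carry uncorrelated noise of known variances. For fixed $k$, $m$ and $\varepsilon$ we construct a linear learner whose worst case mean squared error, at every test point simultaneously, is at most $1+\varepsilon$ times that of the best linear rule for that point. It is within $1+\varepsilon$ of every learner when the labels are exact, and within $\frac54(1+\varepsilon)$ of every learner when the noise is Gaussian. In the real number model of computation, training takes $O(n\,\mathrm{polylog}\,n)$ operations, the trained model has size $O(n)$, and a prediction takes $O(\log n)$ operations. We also show that such a learner cannot be local, as Delaunay interpolation is. Already for $k=m=2$ and exact labels, coming within two percent of the optimal error can require a fixed fraction of all the labels.

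## Introduction

[Omohundro, 1989] asks two things of a method for learning smooth functions. It should have the least worst case error at all test points at once, and it should answer in logarithmic time from a structure of linear size. For functions with bounded second derivatives, he proves that the Delaunay triangulation has the first property among triangulations. He argues that it has the second when the inputs come from a smooth distribution. Related optimality results appear in [Waldron, 1998] and, for all convex weights that reproduce affine functions, in [Opocher, 2026].

Against unrestricted competitors, Delaunay interpolation can lose an unbounded factor. Take the inputs $-h,0,1$, the test point $h$, and $|f''|\le1$. Its worst case error is $h(1-h)/2$, while the rule $2f(0)-f(-h)$ errs by at most $h^2$. It also neither averages out noise nor profits from higher smoothness.

The best learner is known in principle. A linear rule is optimal for exact labels [Smolyak, 1965] and within a factor $5/4$ of optimal for Gaussian noise [Donoho, 1994]. But its weights solve a convex program over all the samples, and each test point has its own program. [Armstrong and Kolesár, 2018] and [Imbens and Wager, 2019] compute such rules one target at a time.

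The fastest methods with guarantees for arbitrary inputs come from Whitney's extension problem. [Fefferman and Klartag, 2009a] use $O(n\log n)$ training, linear space and logarithmic retrieval to fit a function whose $C^m$ norm is within a factor, depending on $k$ and $m$, of the least possible. [Fefferman, 2012] obtains the factor $1+\varepsilon$ in $C^2(\Re^2)$, and [Herbert-Voss, *et al.*, 2017] treat Lipschitz gradients by convex programming. These methods control the norm of one fitted function. They do not address random noise, and even for an interpolant of exactly minimal norm the standard argument gives only twice the minimax error at a point.

Here we show that both of Omohundro's demands can be met, up to $1+\varepsilon$, for every set of inputs and every order of smoothness. With exact labels the competitors are all learners, and with noisy labels they are all linear learners. For $k,m\ge2$ we know of no earlier method of comparable cost with either guarantee. The result is theoretical. Its constants are enormous, the noise levels and the derivative bound must be known, and the predictions need not be continuous in the test point.

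The method replaces the samples in a region by a short list of linear estimates of the derivatives at a few points. It then does the same for the samples outside the region. Any values that these lists fail to rule out are attained by an actual function, which is what proves optimality.

Several ingredients are borrowed:

- Patching functions with a small loss of norm follows [Fefferman, 2009].
- Joining regions through a few ports follows [Arora, 1998].
- The upward and downward passes resemble those of [Greengard and Rokhlin, 1987].
- Rapidly growing region sizes are used as in [Henzinger, *et al.*, 1997].

The next section gives definitions. The section after it states the main theorem and proves it with seven lemmas. The last section shows that a nearly optimal prediction may have to depend on a constant fraction of the labels.

## Basic Concepts

Fix $k,m\ge1$. Constants written $C$, $O(\cdot)$ or $\asymp$ depend only on $k$ and $m$. Those in $O_\varepsilon(\cdot)$ may also depend on $\varepsilon$. We charge unit cost for real arithmetic, comparisons, square roots, logarithms, floors, and the usual primitives on dyadic cubes [Har-Peled, 2011].

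Let $F$ have locally Lipschitz derivatives of order $m-1$ on an open set. We write $\|F\|$ for the essential supremum of $|\partial_v^mF|$ over that set and over Euclidean unit vectors $v$. The unknown $f$ is defined on $\Re^k$ and satisfies $\|f\|\le1$. For $m=2$ this is Omohundro's class, up to scaling and closure.

The *samples* are a set $P$ of $n$ points. Their *labels* $Y_p$ are uncorrelated, with means $f(p)$ and known variances $\sigma_p^2\ge0$. A sample is *exact* if $\sigma_p=0$. The worst case mean squared error of the prediction $\sum w_pY_p$ at $y$ is

$$R(w,y)=\sup_{\|f\|\le1}\Big(f(y)-\sum_p w_pf(p)\Big)^2+\sum_p w_p^2\sigma_p^2 .\qquad\textbf{(EQ 1)}$$

Let $R_{\rm lin}(y)$ be its infimum over $w$. Let $R_{\rm all}(y)$ be the infimum of the worst case mean squared error over all functions of the labels, when the noise is independent and Gaussian. For $\varphi\ge0$ define the *energy*

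$$E_\varphi(F)=\Big(\sum_{\sigma_p>0}\varphi(p)F(p)^2/\sigma_p^2\Big)^{1/2},$$

and write $E$ for $E_1$.

A *field* on a finite set $T$ lists values for all derivatives of order less than $m$ at each point of $T$, except that the function value at an exact sample is omitted. The field of $F$ is $J_TF$. We say that $F$ *realizes* $\Phi$ if $J_TF=\Phi$ and $F$ vanishes at every exact sample in its domain.

A *summary* on $T$ consists of a *weight* $\omega:P\to[0,\infty)$ and a list of *rules* $(a,\beta,b,s)$. Here $a$ is a linear functional on fields, $\beta\in\Re^P$, and $b,s\ge0$ are not both zero. For all $f$ and all $v\in\Re^P$ we require

$$\Big|a(J_Tf)-\sum\beta_pf(p)\Big|\le b\|f\|,\qquad \Big|\sum\beta_p\sigma_pv_p\Big|\le s\Big(\sum\omega(p)v_p^2\Big)^{1/2}.\qquad\textbf{(EQ 2)}$$

Thus $\sum\beta_pY_p$ estimates $a(J_Tf)$ with bias at most $b$ and standard deviation at most $s\sqrt{\max\omega}$. A triple $(\Phi,t,e)$ with $t,e\ge0$ *passes* the summary if $|a(\Phi)|\le bt+se$ for every rule.

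The *label summary* of a noisy sample $p$ lives on $\{p\}$, and its weight is the indicator of $p$. Its single rule estimates $f(p)$ by $Y_p$, with $b=0$ and $s=\sigma_p$.

We next associate cells with a finite set $Z$ of at least two points. Distances are now in the maximum norm. A dyadic cube $Q$ is half-open with side $\ell_Q$, and $\mu Q$ is its concentric dilate. Let $\rho(x)$ be the distance from $x$ to the second nearest point of $Z$. The *Whitney cubes* are the maximal dyadic cubes for which $19Q$ contains at most one point of $Z$. They tile $\Re^k$, and looking at $Q$ and its parent gives

$$5\ell_Q\le\rho(x)\le24\ell_Q\quad\text{for }x\in9Q.\qquad\textbf{(EQ 3)}$$

So Whitney cubes whose ninefold dilates meet have comparable sizes, and these dilates have bounded overlap.

Put $A=301$. A Whitney cube is *idle* if $K=Z\cap AQ$ has diameter less than $\ell_Q/A$, and $K$ is then its *cluster*. Otherwise it is *active*. A *cell* $V$ is either one active cube or the family of all idle cubes with a given cluster. In the second case we call it a *gap*. We write $\mu V$ for the union of the interiors of $\mu Q$ over $Q\in V$.

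For an active cube put $V^*=9V$. For a gap, fix $z_K\in K$, let $d$ be the diameter of $K$, and let $g$ be the distance from $z_K$ to $Z\setminus K$, possibly infinite. Put

$$V^*=\{x:4d<|x-z_K|<g/4\}.$$

When $k\ge2$, every $V^*$ is connected.

Let $0\le\psi_Q\le1$ be scaled copies of a piecewise polynomial $C^m$ bump, equal to 1 on $\frac32Q$ and supported in the closure of $\frac74Q$. Define

$$\theta_V=\sum_{Q\in V}\psi_Q\Big/\sum_Q\psi_Q,\qquad \chi_V=1-\prod_{Q\in V}(1-\psi_Q).$$

The $\theta_V$ sum to 1, and $\chi_V=1$ on $\frac32V$. Their derivatives of order $i\le m$ are $O(\rho^{-i})$.

The *seam* is the union of the closed cubes $4Q$ with $Q$ active. Given a small $\eta>0$, the *ports* are the points of $Z$ together with the points of $\eta\ell_Q\mathbb Z^k\cap5Q$ for all active $Q$. We write $T_V$ for the set of ports in $2V$.

## Optimality of the Learner

**Theorem 1.** Fix $k$, $m$ and $0<\varepsilon<1$. There is a deterministic algorithm which, from any $n\ge2$ distinct inputs $P\subset\Re^k$ and any noise levels $\sigma_p\ge0$, defines weights $w(y)$ such that

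$$R(w(y),y)\le(1+\varepsilon)R_{\rm lin}(y)\le\tfrac54(1+\varepsilon)R_{\rm all}(y)\qquad\textbf{(EQ 4)}$$

at every $y\in\Re^k$ where $R_{\rm lin}(y)$ is finite. At any other $y$ it reports, correctly, that both risks are infinite. If all samples are exact, the factor $\frac54$ may be omitted.

Processing the inputs takes $O_\varepsilon(n\log^cn)$ operations, where $c$ is an absolute constant, and so does processing a vector of labels. If all samples are exact, these costs are $O_\varepsilon(n\log n)$ and $O_\varepsilon(n)$.

The trained model occupies $O_\varepsilon(n)$ words. Given $y$, it returns $\sum w_p(y)Y_p$ in $O_\varepsilon(\log n)$ operations. It also returns upper bounds on the bias and the standard deviation whose squares sum to at most $(1+\varepsilon)R_{\rm lin}(y)$.

In particular, for $m=2$ and exact labels, the worst case error is nowhere more than $1+\varepsilon$ times that of Delaunay interpolation. The factor $\frac54$ is Donoho's. We begin with the lower bound against which the learner will be measured.

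**Lemma 1.** Let $H$ be defined on $\Re^k$ and vanish at the exact samples. Let $t>0$, $\|H\|\le t$ and $e=E(H)$. Then $R_{\rm lin}(y)\ge H(y)^2/(t^2+e^2)$, and $R_{\rm all}(y)$ is at least $\frac45$ of this quantity. If $e=0$, the factor $\frac45$ may be omitted.

**Proof.** If a linear rule has worst case bias $b$ and standard deviation $s$, then $|H(y)|\le bt+se$. The Cauchy-Schwarz inequality gives the first claim. If $e=0$, the functions $\pm H/t$ produce identically distributed labels, which gives the last claim.

If $e>0$, restrict to $f=\vartheta H/e$ with $|\vartheta|\le e/t$. The statistic $\sum_{\sigma_p>0}H(p)Y_p/(e\sigma_p^2)$ is sufficient and has law $N(\vartheta,1)$. By [Donoho, *et al.*, 1990], every estimator of a normal mean in $[-\tau,\tau]$ with unit variance has worst case mean squared error at least $\frac45\tau^2/(1+\tau^2)$. Take $\tau=e/t$ and multiply by $H(y)^2/e^2$. Q.E.D.

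**Lemma 2.** Fix $D$ and $\eta>0$. For any set $T$ of at most $D$ points, a bounded number of operations produces a *smoothness summary* on $T$, with weight zero and with $b=1$, $s=0$ in every rule. If $(\Phi,t,e)$ passes it, then some $F$ on $\Re^k$ has $J_TF=\Phi$, vanishes at the exact samples in $T$, and satisfies $\|F\|\le(1+\eta)t$.

**Proof.** For the moment keep all function values as coordinates, so that a field is a family of Taylor polynomials. Let $\|\Phi\|_T$ be the least norm of a function on $\Re^k$ with these Taylor polynomials. It is attained, by compactness. We approximate this seminorm from below, to any prescribed relative accuracy, by a maximum of finitely many $|a(\Phi)|$. We use induction on $|T|$. For one point the seminorm is zero. Let $\Gamma$ be large, and use Euclidean distances in this proof.

Suppose some $K\subset T$ with $2\le|K|<|T|$ has diameter $d$ and lies at distance at least $\Gamma d$ from the rest. Choose $z\in K$ and put $T'=(T\setminus K)\cup\{z\}$. Let $F_1,F_2$ be optimal for $K$ and $T'$, and let $t$ be the larger of their norms. Clearly $t\le\|\Phi\|_T$.

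The two functions have the same Taylor polynomial at $z$, so the derivatives of order $i$ of $F_1-F_2$ are $O(t|x-z|^{m-i})$. Take a cutoff $\varphi$, equal to 1 near $K$ and 0 near $T\setminus K$, which is a fixed smooth function of $\log(|x-z|/d)/\log\Gamma$. Its derivatives of order $i\ge1$ are $O(|x-z|^{-i}/\log\Gamma)$. Applying the Leibniz rule to $\varphi F_1+(1-\varphi)F_2$ gives $\|\Phi\|_T\le(1+C/\log\Gamma)t$. We may therefore join the lists for $K$ and $T'$.

If there is no such $K$, start from the closest pair and add nearest points one at a time. This shows that the diameter of $T$ is at most $(1+\Gamma)^D$ times its least distance. Translate and scale so that $0\in T$ and the least distance is 1. Round the points to a grid of small mesh $h$, keeping the same polynomials.

This changes the seminorm by a factor $1+O(h)$. Indeed, the Taylor polynomial of $F$ at a moved point differs from the required one by a polynomial with coefficients $O(h\|F\|)$, and the difference can be corrected with a bump of radius $1/4$. Only finitely many rounded sets occur, and each of their seminorms has a polyhedral approximation. These approximations form a finite table, independent of the data, which is part of the algorithm. For $m=2$ the table can be computed from the explicit formula of [Le Gruyer, 2009].

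Finally, in each inequality $|a(J_Tf)|\le\|f\|$, move the terms containing values at exact samples into $\beta$. Q.E.D.

The next lemma merges summaries and keeps the result short.

**Lemma 3.** Let summaries on sets $T_i$ be given, with weights $\omega_i$ and $M$ rules in all. Let $c_i>0$, $T\subset\bigcup T_i$ and $0<\eta,\delta<1/10$. We can compute a summary on $T$ with weight $\sum c_i\omega_i$ and the following property. If $(\Phi,t,e)$ passes it, then there are an extension $\Phi'$ of $\Phi$ to $\bigcup T_i$ and numbers $t',e_i\ge0$ such that each $(\Phi'|_{T_i},t',e_i)$ passes the $i$-th summary and

$$t'\le(1+C\eta)(t+\delta e),\qquad e':=\Big(\sum c_ie_i^2\Big)^{1/2}\le(1+C\eta)(e+\delta t).\qquad\textbf{(EQ 5)}$$

Let $D$ and $D'$ be the dimensions of the spaces of fields on $T$ and on $\bigcup T_i$. The new summary has at most $L(2+D/\eta)^{O(D)}$ rules, where $L=O(\eta^{-1}\log(1/\delta))$. Each is a linear combination of the old rules, found at a cost polynomial in $M$, $D'$ and $1/\eta$. If all old rules have $s=0$, we may take $L=1$ and $\delta=0$.

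**Proof.** Index the old rules by $\alpha$, and write $\alpha\in i$ for those of the $i$-th summary. For $\xi\in\Re^M$ put $a_\xi=\sum\xi_\alpha a_\alpha$, $\beta_\xi=\sum\xi_\alpha\beta_\alpha$, and

$$b(\xi)=\sum_\alpha|\xi_\alpha|b_\alpha,\qquad s(\xi)^2=\sum_ic_i^{-1}\Big(\sum_{\alpha\in i}|\xi_\alpha|s_\alpha\Big)^2.\qquad\textbf{(EQ 6)}$$

Call $\xi$ *admissible* if $a_\xi$ involves only the coordinates on $T$. By the Cauchy-Schwarz inequality, $(a_\xi,\beta_\xi,b(\xi),s(\xi))$ then satisfies (EQ 2) with weight $\sum c_i\omega_i$.

Fix $u>0$. Put $|\xi|_u=b(\xi)+us(\xi)$, and let $N(\Phi)$ be the maximum of $a_\xi(\Phi)$ over admissible $\xi$ with $|\xi|_u\le1$. Consider the compact convex set of $\zeta\in\Re^M$ such that

$$|\zeta_\alpha|\le b_\alpha\tau+s_\alpha e_i\quad(\alpha\in i)\qquad\text{for some }e_i\ge0\text{ with }\sum c_ie_i^2\le u^2\tau^2 .$$

Its support function is $\tau|\xi|_u$. If $N(\Phi)\le\tau$, this set meets the affine space $\{(a_\alpha(\Phi'))_\alpha:\Phi'|_T=\Phi\}$, because a separating vector would be admissible and would give $N(\Phi)>\tau$. So $N(\Phi)\le\tau$ yields the desired extension with $t'=\tau$ and $e'\le u\tau$.

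We next approximate $N$. Rescale the coordinates by $\tilde\xi_\alpha=(b_\alpha+us_\alpha c_i^{-1/2})\xi_\alpha$. Then

$$\|\tilde\xi\|_2\le|\xi|_u\le\|\tilde\xi\|_1\le\sqrt M\|\tilde\xi\|_2 .$$

If $N(\Phi)>0$, its reciprocal is the minimum of $|\xi|_u$ over the affine space of admissible $\xi$ with $a_\xi(\Phi)=1$. Start at the point $\tilde\xi_0$ of least Euclidean norm in this space. The minimum is at least $\|\tilde\xi_0\|_2$, a minimizer lies within $\sqrt M\|\tilde\xi_0\|_2$, and the objective is $\sqrt M$-Lipschitz. So $O(M^2/\eta^2)$ projected subgradient steps reach the minimum within a factor $1+\eta$. We thus have an *oracle* that returns a rule with $b+us=1$ and $a(\Phi)\ge N(\Phi)/(1+\eta)$.

The admissible $a_\xi$ with $|\xi|_u\le1$ form a symmetric convex set $\mathcal A$. It lies between a computable ellipsoid and $M^{-1/2}$ times that ellipsoid. We find good coordinates by the exchange method of [Awerbuch and Kleinberg, 2008].

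Start with a basis $a_1,a_2,\ldots\in\mathcal A$ of its span, orthogonal for the ellipsoid and of length $M^{-1/2}$. Choose fields $\Phi_l$ dual to this basis. Whenever the oracle finds $a$ with $a(\Phi_l)>2$, replace $a_l$ by $a$ and update the dual fields. Each exchange doubles the determinant, so there are $O(D\log M)$ exchanges. At the end $N(\Phi_l)\le4$ for every $l$, and hence

$$\max_l|a_l(\Phi)|\le N(\Phi)\le4D\max_l|a_l(\Phi)| .$$

In the coordinates $a_l$, call the oracle on a grid of mesh at most $\eta/(4D)$ on the surface of the unit cube. Every $\Phi$ on that surface is within $N$-distance $\eta\le\eta N(\Phi)$ of a grid point. So the returned rules satisfy $\max|a(\Phi)|\ge(1-3\eta)N(\Phi)$ for all $\Phi$.

Collect these rules for all $u$ in a geometric sequence of ratio at most $1+\eta$ running from $\delta$ to $1/\delta$. Given a passing triple, take the $u$ nearest to $e/t$ and put $\tau=\max(t,e/u)$. Then $N(\Phi)\le\tau/(1-3\eta)$, while $\tau\le(1+\eta)t+\delta e$ and $u\tau\le(1+\eta)e+\delta t$. This gives (EQ 5). If every $s_\alpha$ vanishes, the value of $u$ is irrelevant and we take $e_i=0$. Q.E.D.

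**Lemma 4.** The cells of $Z$ have the following properties.

(a) We have $9V\subset V^*$. At a point $x$ off the seam, exactly one cell has $x\in3V$. Near $x$ its functions $\theta_V,\chi_V$ equal 1, and those of all other cells vanish.

(b) If $V$ is a gap and $Cd<|x-z_K|<g/C$, with $C$ large enough, then the Whitney cube containing $x$ belongs to $V$.

(c) The set $9V$ contains $O(\eta^{-k})$ ports.

(d) There are $O(|Z|)$ cells, and every gap touches an active cube. The cells can be listed in $O(|Z|\log|Z|)$ operations. After that, the cubes with $x\in9Q$ and their cells can be found for any $x$ in $O(\log|Z|)$ operations.

**Proof.** Let $Q$ be idle with cluster $K$, and let $x\in9Q$. By (EQ 3), $K$ contains the two points of $Z$ nearest $x$. All of $K$ lies at distances between $4\ell_Q$ and $25\ell_Q$ from $x$, and the rest of $Z$ lies at distance at least $146\ell_Q$. Hence $x\in V^*$, and $K$ is exactly the set of points of $Z$ within $2\rho(x)$ of $x$. So idle cubes whose ninefold dilates meet belong to the same cell. This proves (a).

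In (b) we have $\rho(x)\asymp|x-z_K|$. By (EQ 3), the cube containing $x$ has $Z\cap AQ=K$ and $d<\ell_Q/A$ when $C$ is large.

For (c) it suffices to show that $O(1)$ active cubes $Q$ have $9Q$ meeting $9V$. This is clear when $V$ is active. If $V$ is a gap, the center of such a cube is at distance $\asymp\ell_Q$ from $z_K$, with $d=O(\ell_Q)$ and $\ell_Q=O(g)$. By (b), $\ell_Q\asymp d$ or $\ell_Q\asymp g$, which leaves $O(1)$ cubes.

For (d), an active cube has two points of $Z\cap AQ$ at distance at least $\ell_Q/A$. By [Callahan and Kosaraju, 1995], we can find in $O(|Z|\log|Z|)$ operations a list of $O(|Z|)$ pairs of points that approximates every pair of $Z$, each endpoint being moved by at most a tenth of the distance between the two. Each listed pair gives $O(1)$ candidate cubes.

A gap does not cover $\Re^k$, so it touches a cube of another cell, and that cube must be active. The gaps are therefore found among the neighbors of the active cubes.

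To test whether a cube is a Whitney cube and whether it is idle, we need only the number and bounding box of the points of $Z$ in $O(1)$ dyadic cubes. A balanced tree on $Z$ in quadtree order supplies these in logarithmic time. The bounding box also identifies a cluster. Finally, approximate nearest neighbor search [Arya, *et al.*, 1998] gives $\rho(x)$ within a factor 2 in logarithmic time, and (EQ 3) then leaves $O(1)$ cubes to test. Q.E.D.

**Lemma 5.** Let $\eta$ be small and let $\Phi$ be a field on the ports.

(a) Suppose $F_W$ is defined on $2W$ and realizes $\Phi|_{T_W}$, for every cell $W$ such that $2W$ meets an open set $\Omega$. Then $\sum\theta_WF_W$ on $\Omega$ realizes $\Phi$ at the ports in $\Omega$, and its norm is at most $(1+C\eta)\max\|F_W\|$.

(b) Suppose $F$ on $2V$ and $G$ on $\Re^k$ both realize $\Phi|_{T_V}$. Then $\chi_VF+(1-\chi_V)G$ has norm at most $(1+C\eta)\max(\|F\|,\|G\|)$.

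**Proof.** In both cases the function has the form $\sum\varphi_iF_i$ with $\varphi_i\ge0$ and $\sum\varphi_i=1$. Derivatives shared by all the $F_i$ at a port are therefore preserved. Let $t$ be the largest of the norms. Off the seam the $\varphi_i$ are locally constant, and there is nothing to prove.

At a point $x$ of the seam, the $O(1)$ functions with $x\in\operatorname{supp}\varphi_i$ are all defined on a ball of radius $\asymp\rho(x)$ about $x$. This ball contains a port within $\eta\rho(x)$ of $x$. Call one of these functions $F_0$. By Taylor's theorem at the port, the derivatives of order $m-l$ of $F_i-F_0$ at $x$ are $O(t(\eta\rho)^l)$ for $1\le l\le m$. Now

$$\partial_v^m\sum_i\varphi_iF_i=\sum_i\varphi_i\,\partial_v^mF_i+\sum_i\sum_{l=1}^m\binom ml\partial_v^l\varphi_i\;\partial_v^{m-l}(F_i-F_0).$$

The first sum is at most $t$ in absolute value, and the second is $O(\eta t)$. Q.E.D.

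We now build a hierarchy of cells. We may assume $k\ge2$, since a problem on a line is unchanged when the line is placed in the plane. Assume also $n\ge4$. Let $\eta$ be a sufficiently small constant multiple of $\varepsilon$, and put

$$\eta_j=\eta/(j+1)^2,\qquad B_j=2^{\,j^{2k+2}}.$$

Let $J\ge1$ be the largest index with $B_J\le n/2$. Sort $P$ in quadtree order, so that every dyadic cube meets $P$ in an interval. Let $P_j$ consist of the samples whose rank is a multiple of $B_j$.

Define the levels from the top down, by $Z_J=P_J$ and $Z_j=P_j\cup S_{j+1}$. Here $S_j$ is the set of ports of $Z_j$ with parameter $\eta_j$. The *cells of level* $j$ are the cells of $Z_j$. The ports of each level thus serve as sites for all lower levels, and $P\subset Z_0$.

Choose a point $x_W\in2W$ for each cell. When $V$ has higher level than $W$, write $W\prec V$ if $x_W\in3V$. We use $N_j$ for any quantity bounded by $\exp(O_\varepsilon((j+1)^{2k+1}))$. The ratio $B_{j+1}/B_j$ is such a quantity, and $\sum_jN_j/B_j=O_\varepsilon(1)$.

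**Lemma 6.** (a) $|Z_j|=O_\varepsilon(n/B_j)$.

(b) Let $W$ have level $i$ and $V$ level $j>i$. Then $\theta_V$ and $\chi_V$ vary by at most $C_0\eta_j$ on $W^*$, for a constant $C_0\ge1$. If $W^*$ meets $\mu Q$, where $Q\in V$ and $1\le\mu\le3$, then $W^*\subset(\mu+\frac12)V$.

(c) For $V$ of level $j$, at most $N_j$ cells $W$ of levels $j-1$ and $j-2$ satisfy $W\prec V$.

**Proof.** (a) We have $|Z_{j-1}|\le n/B_{j-1}+C\eta_j^{-k}|Z_j|$. The factor $C\eta_j^{-k}B_{j-1}/B_j$ is at most $1/2$ for all but $O_\varepsilon(1)$ values of $j$, so the claim follows by iteration.

(b) Suppose $W^*$ misses the seam of level $j$. It is connected, so by Lemma 4(a) it lies in the cubes of a single cell of level $j$, and both claims follow.

Otherwise $W^*$ contains a point $x$ of the closed cube $4Q'$, for an active cube $Q'$ of level $j$. Put $h=\eta_j\ell_{Q'}$. Two points of the grid of $Q'$ lie within $2h$ of $x$. They are at least $h$ apart, and both belong to $Z_i$. If $W$ is active, (EQ 3) gives $\operatorname{diam}W^*\le4h$.

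If $W$ is a gap, put $r=|x-z_K|$. Every point of $Z_i$ is farther than $3r/4$ from $x$, so $r\le8h/3$ and $d<h$. One of the two grid points is therefore outside $K$. Hence $g\le5h$, and again $\operatorname{diam}W^*\le4h$.

So $W^*\subset5Q'$, and the derivative bounds give the first claim. For the second, $\ell_{Q'}\asymp\ell_Q$, so $\operatorname{diam}W^*<\ell_Q/4$.

(c) We first show that $\nu=|Z_{j-1}\cap9V|$ is at most $N_j$. Lemma 4(c) bounds the contribution of $S_j$. For $P_{j-1}$, we cover $P\cap9V$ by $O(1)$ intervals of the quadtree order, each containing at most one point of $P_j$. Each such interval has at most $2B_j/B_{j-1}$ points of $P_{j-1}$.

For an active cube, use the dyadic cubes that make up $9Q$. For a gap, take the dyadic cubes of side in $(g/8,g/4]$ that meet the ball of radius $g/4$ about $z_K$, or all of space if $g=\infty$. Remove from them the dyadic cubes of side in $(d,2d]$ that meet $K$. What remains covers $V^*$ and misses $Z_j$.

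We now count the cells $W$ of level $j-1$ for which $2W$ meets $3V$. By (b) and Lemma 4(d), it suffices to count the active cubes $Q'$ of level $j-1$ whose closures meet $4Q$ for some $Q\in V$. Since $Z_{j-1}\supset Z_j$, we have $\ell_{Q'}=O(\ell_Q)$. Each such cube has two points $z,z'\in Z_{j-1}\cap AQ'$ with $|z-z'|\ge\ell_{Q'}/A$, and a given pair serves $O(1)$ cubes.

If $\ell_{Q'}\le\ell_Q/A$, both points lie in $9V$. This accounts for $O(\nu^2)$ cubes. Otherwise $\ell_{Q'}\asymp\ell_Q$, which allows $O(1)$ cubes $Q'$ for each $Q$ and settles the case of active $V$.

A gap has $O(1)$ cubes of each size, and only $O(1)$ sizes lie within a given constant factor of $d$ or $g$. For any other size, one of $z,z'$ is at distance $\asymp\ell_Q$ from $z_K$, and so lies in $9V$ by Lemma 4(b). Each such point accounts for $O(1)$ sizes. The total is therefore $O((1+\nu)^2)$.

Finally, suppose $W\prec V$ has level $j-2$. The cell $U$ of level $j-1$ whose cube contains $x_W$ has $W\prec U$, and $2U$ meets $3V$. Apply the count twice. Q.E.D.

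**Lemma 7.** For every cell $V$ of level 1 we can compute a summary on $T_V$ with $O_\varepsilon(1)$ rules, whose weight satisfies $\omega+\chi_V\le1+C\eta$ on $P$. If $(\Phi,t,e)$ passes it, then $\Phi$ is realized by some $G$ on $\Re^k$ with

$$\|G\|\le(1+C\eta)t+C\eta e,\qquad E_{1-\chi_V}(G)\le(1+C\eta)e+C\eta t .$$

Computing all these summaries, and evaluating $\sum\beta_pY_p$ for all their rules, can be done within the training costs of Theorem 1.

**Proof.** We construct an *inner* summary $I_V$ on $T_V$ for the cells of levels $0,\ldots,J-1$, and an *outer* summary $O_V$ on $T_V$ for the cells of levels $1,\ldots,J$. A summary has *constants* $(\lambda,\kappa)$ if the field of every passing triple is realized by a function $F$ with

$$\|F\|\le\lambda t+\kappa e,\qquad E_\varphi(F)\le\lambda e+\kappa t.\qquad\textbf{(EQ 7)}$$

For $I_V$, the domain of $F$ is $2V$ and $\varphi=\theta_V$. For $O_V$, the domain is $\Re^k$ and $\varphi=1-\chi_V$. A summary of level $j$ is made by Lemma 3 with accuracy $\eta_j$ and a common $\delta$ to be chosen below.

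*Upward pass.* At level 0 the set $2V$ contains at most one sample $p$. Merge the smoothness summary of $T_V$, with coefficient 1, and the label summary of $p$, with coefficient $\theta_V(p)$. Omit the latter if $p$ is absent, is exact, or has coefficient zero. The result has constants $(1+C\eta,\,C\delta)$.

At level $j\ge1$, merge the $I_W$ of level $j-1$ with $W\prec V$, using the coefficients

$$c_W=\theta_V(x_W)+C_0\eta_j .$$

By Lemma 6(b), this list includes every $W$ for which $2W$ meets $2V$, and $c_W\ge\theta_V$ on $W^*$. Since $S_j\subset S_{j-1}$, the sets $T_W$ cover $T_V$.

Given a passing triple, Lemma 3 extends it to triples that pass the $I_W$. These give functions $F_W$, and Lemma 5(a) joins them into $F=\sum\theta_WF_W$ on $2V$. By convexity,

$$\theta_VF^2\le\sum_Wc_W\theta_WF_W^2 .\qquad\textbf{(EQ 8)}$$

*Downward pass.* Let $U$ have level $j$. Its *parent* $V$ is the cell of level $j+1$ whose cube contains $x_U$. By Lemma 6(b), $\chi_V=1$ on $U^*$, so $\chi_U\chi_V=\chi_U$.

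To form $O_U$, merge $O_V$, with coefficient 1, and the $I_W$ of level $j-1$ with $W\prec V$, with coefficients

$$c_W=(\chi_V-\chi_U)(x_W)+2C_0\eta_j .$$

On $W^*$ we have $\chi_V-\chi_U\le c_W\le\chi_V-\chi_U+4C_0\eta_j$. When $j=J$, the parent is the whole space, $\chi_V=1$, there is no $O_V$, and we use all cells of level $J-1$. There are at most $N_J$ of these, because $n<2B_{J+1}$.

A passing triple now yields a function $G$ from $O_V$ and a function $F=\sum\theta_WF_W$ on $2V$. They realize the same field on $T_V$. Put $H=\chi_VF+(1-\chi_V)G$. It equals $F$ on $2U$, so it realizes the given field on $T_U$. Lemma 5 bounds its norm. By convexity,

$$(1-\chi_U)H^2\le(1-\chi_V)G^2+(\chi_V-\chi_U)F^2\le(1-\chi_V)G^2+\sum_Wc_W\theta_WF_W^2 .\qquad\textbf{(EQ 9)}$$

*Constants.* Choose $\Lambda=O_\varepsilon(n)$, at least 1, that bounds $c_i^{-1/2}$ and $(\sum c_i)^{1/2}$ in every merge above level 0. Suppose the summaries entering a merge at level $j$ have constants $(\lambda,\kappa)$. Each $e_i$ is at most $\Lambda e'$, so the function just built has norm at most $(1+C\eta_j)(\lambda t'+\kappa\Lambda e')$. By (EQ 8) or (EQ 9) and the triangle inequality, its energy is at most $\lambda e'+\kappa\Lambda t'$. By (EQ 5), the new constants are

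$$(1+C\eta_j)(\lambda+\kappa\Lambda\delta)\qquad\text{and}\qquad(1+C\eta_j)(\lambda\delta+\kappa\Lambda).$$

A chain of merges visits each level at most twice. Take $\delta=\eta_J(C\Lambda)^{-2J-2}$ with $C$ large. Then $\kappa\Lambda\le\eta_J$ throughout, and $\lambda\le\prod_j(1+C\eta_j)^2\le1+O(\eta)$.

Finally, apply Lemma 3 once more to each $O_V$ of level 1 by itself, with coefficient 1 and with both parameters equal to $\eta$. This leaves $O_\varepsilon(1)$ rules, the same weight, and constants $(1+O(\eta),\,O(\eta))$.

*Weights.* Let $\omega_W$ be the weight of $I_W$. It is supported in $W^*$, by induction, since $W\prec V$ implies $W^*\subset4V\subset V^*$. Each $W$ enters $O(1)$ inner summaries of the next level $j$, with total coefficient at most $1+C\eta_j$. So at every level $\sum_W\omega_W\le1+C\eta$.

Let $\chi_1\le\chi_2\le\cdots\le\chi_{J+1}=1$ be the cutoffs of a cell of level 1 and its successive parents. The merge at level $j$ of the downward pass adds at most $(1+C\eta)(\chi_{j+1}-\chi_j+4C_0\eta_j)$ to the outer weight. These terms telescope, and $\omega+\chi_1\le1+O(\eta)$.

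*Cost.* By Lemmas 4(d) and 6(a), finding the cells, the ports and the relation $\prec$ takes $O_\varepsilon(n\log n)$ operations.

At level $j$ we have $D=O(\eta_j^{-k})$ and $\log(1/\delta)=O_\varepsilon(\log^2n)$. So a summary has at most $N_j\log^2n$ rules. By Lemma 6(c), a merge costs at most $N_j\log^cn$ operations for an absolute constant $c$. There are $O_\varepsilon(n/B_j)$ merges at this level, and the sum over $j$ is $O_\varepsilon(n\log^cn)$.

We never write out the vectors $\beta$. Each rule stores its coefficient vector $\xi$, and the numbers $\sum\beta_pY_p$ are computed by running through the merges in order. If all samples are exact, then $L=1$, and both the merges and the label computation cost $O_\varepsilon(n)$. Q.E.D.

**Proof of Theorem 1.** The trained model consists of the labels, the cells of level 1 with their search structure and their lists of samples, and the summaries of Lemma 7 with their numbers $\sum\beta_pY_p$. Its size is $O_\varepsilon(n)$.

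If $y$ is an exact sample, return its label. Otherwise find the cell $V$ of level 1 whose cube contains $y$, so that $\chi_V=1$ near $y$. The set $P\cap2V$ has $O_\varepsilon(1)$ points, by the bound on $\nu$ in Lemma 6. Take the following summaries:

- the summary of Lemma 7, with coefficient 1;
- the smoothness summary of $T_V\cup(P\cap2V)\cup\{y\}$, with coefficient 1;
- the label summary of each noisy $p$ with $\chi_V(p)>0$, with coefficient $\chi_V(p)$.

When $n<4$, use only the last two kinds, taking $2V=\Re^k$, $T_V=\emptyset$ and $\chi_V=1$.

These summaries have $O_\varepsilon(1)$ rules in all. With the notation of (EQ 6), let $\gamma$ be the minimum of the norm $(b(\xi)^2+s(\xi)^2)^{1/2}$ over those $\xi$ for which $a_\xi$ is evaluation at $y$. This norm is within a factor $\sqrt2$ of $b(\xi)+s(\xi)$. So the subgradient method of Lemma 3 finds, in $O_\varepsilon(1)$ operations, such a $\xi$ of norm at most $(1+\eta)\gamma$.

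Put $w(y)=\beta_\xi$. The prediction is the corresponding combination of stored numbers. The combined weight is at most $1+C\eta$. By (EQ 2), the bias is at most $b(\xi)$ and the variance is at most $(1+C\eta)s(\xi)^2$. Hence

$$R(w(y),y)\le b(\xi)^2+(1+C\eta)s(\xi)^2\le(1+O(\eta))\gamma^2.\qquad\textbf{(EQ 10)}$$

The dual unit ball of our norm consists of the $\zeta$ with $|\zeta_\alpha|\le b_\alpha t+s_\alpha e_i$ for $\alpha\in i$, where $t,e_i\ge0$ and $t^2+\sum c_ie_i^2\le1$. By the Hahn-Banach theorem, there is therefore a field with value $\gamma$ at $y$ which passes each of the summaries with such numbers $t$ and $e_i$.

Lemma 7 supplies a function $G$, and Lemma 2 supplies a function $F$. Put $H=\chi_VF+(1-\chi_V)G$. It vanishes at all exact samples, and $H(y)=\gamma$. Lemma 5(b) gives $\|H\|\le t+C\eta$. Convexity and the label summaries give $E(H)\le(\sum c_ie_i^2)^{1/2}+C\eta$. By Lemma 1,

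$$R_{\rm lin}(y)\ge\frac{\gamma^2}{1+O(\eta)},\qquad R_{\rm all}(y)\ge\frac45\cdot\frac{\gamma^2}{1+O(\eta)},$$

and the factor $\frac45$ is absent when all samples are exact. Together with (EQ 10), this proves the first inequality of (EQ 4) once $\eta/\varepsilon$ is small enough. Letting $\eta\to0$ proves the comparison of $R_{\rm lin}$ with $R_{\rm all}$.

If no $\xi$ gives evaluation at $y$, then some field is annihilated by every $a_\alpha$ and has a nonzero value at $y$. It passes with $t=e_i=0$. The resulting $H$ has zero norm and zero energy, with $H(y)\ne0$, and Lemma 1 shows that both risks are infinite. Q.E.D.

## Number of Labels for Given Accuracy

A Delaunay prediction uses $k+1$ labels. Our predictions use a bounded number of stored quantities, but each of these may depend on every label. We now show that dependence on a fixed fraction of the labels cannot be avoided. [Fefferman and Klartag, 2009b] found a related failure of locality for the least $C^m$ norm of an interpolant.

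**Theorem 2.** Let $k=m=2$ and let the labels be exact. For all large $n$ there are $n+2$ inputs and a test point $y$ with the following property. Every deterministic learner that reads at most $n/200$ labels, even adaptively, has worst case error at $y$ at least $1.02$ times the least error achievable with all the labels.

**Proof.** Put $h=1/n$ and $a=h^2/8$. The inputs are the zigzag $p_i=(ih,(-1)^ia)$ for $0\le i\le n$, together with $(0,-a)$. The test point is $y=p_n+(0,h)$. The least achievable error is the supremum of $F(y)$ over functions with $\|F\|\le1$ that vanish at all inputs. This is Smolyak's lemma, and it also follows from the proof of Theorem 1.

For such an $F$, put $u(x)=F(x,0)$ and $v(x)=\partial_2F(x,0)$. The gradient of $F$ is 1-Lipschitz, so $(u'')^2+(v')^2\le1$ almost everywhere. The two inputs on the vertical axis give $|v(0)|\le a$.

Taylor's theorem gives $u(ih)=-(-1)^ia\,v(ih)+O(a^2)$. The second difference of $u$ at $ih$ therefore has magnitude $4a|v(ih)|+O(h^3)$. It also equals $\int(h-|x-ih|)_+u''(x)\,dx$. Summing over $1\le i<n$ gives

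$$\int_0^1|u''|\ge\frac12\int_0^1|v|-O(h).$$

Put $q=|v(1)|$. Since $v$ is 1-Lipschitz, $\int_0^1|v|\ge q^2/2-O(h)$. Also $\int_0^1|v'|\ge q-a$. By Jensen's inequality $(\int|u''|)^2+(\int|v'|)^2\le1$, and so

$$q^4/16+q^2\le1+O(h).\qquad\textbf{(EQ 11)}$$

Thus $q\le0.972+O(h)$, and $F(y)\le0.972h+O(h^2)$.

Now run the restricted learner on labels that are all zero. Add $p_0$, $p_n$ and $(0,-a)$ to the inputs it reads. Let $0=i_0<i_1<\cdots<i_N=n$ index the zigzag points in this set, so that $N\le n/200+1$. At $p_{i_l}$ prescribe the value 0 and the gradient $(0,(i_l-l)h)$. At $(0,-a)$ prescribe value and gradient 0.

By [Wells, 1973], zero values and gradients $G_p$ on a finite set extend to a function with 1-Lipschitz gradient provided that every pair satisfies

$$\tfrac12\big|(G_p+G_{p'})\cdot(p-p')\big|\le\tfrac14\big(|p-p'|^2-|G_p-G_{p'}|^2\big),$$

with Euclidean norms. The pair on the vertical axis satisfies this trivially. Any other pair has horizontal distance $\Delta\ge h$, and its gradients differ by at most $\Delta-h$. The right side is then at least $h^2/4$, while the left side is at most $2a=h^2/4$.

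The extension $F$ has $\partial_2F(p_n)=1-Nh\ge0.995-h$, so $F(y)\ge0.995h-O(h^2)$. The learner reads the same labels for $F$ and $-F$, and so errs by at least $F(y)$ on one of them. Since $0.995/0.972>1.02$, the theorem follows. Q.E.D.
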